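# STOCHASTIC FRANK-WOLFE ON POLYTOPES: SHARP RATES FOR ARBITRARY GRADIENT ERRORS WITHOUT AN INTERIOR OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The communication efficient Frank-Wolfe methods of Lafond, Wai and Moulines rest on a convergence theorem for inexact gradients. Its fast rate needs an interior optimum and an error bound that holds at every iteration. We remove both requirements on polytopes, without changing the algorithm. Our bound holds for every error sequence. It charges the errors quadratically up to any non-increasing threshold and linearly above it. It is attained, up to absolute constants, for every profile of error magnitudes between the step size and one. Errors of size $\sqrt{\eta_t/t}$ then give the rate $\mathcal O(\eta_t/t)$ wherever the optimum lies. Errors of size $1/\sqrt t$ in $p$th mean give the sharp rate $t^{-p/(p+1)}$. Both the star network and the decentralized algorithm inherit the improvement.

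***Index Terms*—** Frank-Wolfe algorithm, inexact gradients, sparse optimization, decentralized algorithm, lower bounds

## 1. INTRODUCTION

We study the convex problem

$$\min_{\theta\in\mathcal C}\ F(\theta):=\tfrac1T\textstyle\sum_{i=1}^T f_i(\theta),\tag{1}$$

where agent $i$ holds $f_i$ and $\mathcal C\subset\mathbb R^n$ is a polytope. The leading example is the distributed LASSO, with squared losses and $\mathcal C=\{\theta:\|\theta\|_1\le r\}$.

Lafond, Wai and Moulines [1] save communication by running the Frank-Wolfe (FW) algorithm on rough gradient estimates. They assume that, with high probability, the estimation errors obey

$$\|\epsilon_t\|_*\le\sigma\sqrt{\eta_t/t}\quad\text{for all }t\ge1,\tag{2}$$

where $\eta_t\ge1$ is non-decreasing and $\eta_t/t$ is non-increasing. Their Theorem 1 bounds the optimality gap by $\min\{D'\sqrt{\eta_t/t},\,D\eta_t/t\}$. The constant $D$ is finite only if $F$ is strongly convex and the minimizer $\theta^\star$ is interior to $\mathcal C$. However, an $\ell_1$ constraint creates sparsity only when it is active, and then only the slow rate applies.

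This work determines how the same algorithm responds to arbitrary errors. For the step size $1/t$, we show that the gap is at most a constant times

$$\min_{\tau_1\ge\dots\ge\tau_t\ge0}\ \frac1t\sum_{s=1}^t\Big(\tau_s^2+(\xi_s-\tau_s)_+\Big),\qquad \xi_s=\|\epsilon_s\|_*+\mathcal O(1/s),$$

and we prove a matching lower bound. Neither an interior optimum nor strict complementarity is needed, and strong convexity is required only along feasible directions. Under (2), we obtain the rate $\mathcal O(\eta_t/t)$, including for every LASSO instance. If only $\mathbb E\|\epsilon_t\|_*^2=\mathcal O(1/t)$ is known, the worst-case rate is exactly $t^{-2/3}$.

### 1.1. Relation to Prior Work

The classical guarantees for inexact FW are linear in the error [2, 3]. Quadratic bounds are proved in [4], under a pathwise condition like (2), either for an interior optimum or for a different algorithm that takes away steps. The fast decentralized rate in [5] also needs an interior optimum. For exact gradients, [6–8] obtain $\mathcal O(1/t^2)$ on polytopes under strict complementarity or similar conditions.

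The closest recent work is by Harks. The paper [10] gives robust versions of the perceptron cycling theorem [9]. The paper [11] proves last-iterate rates for FW applied to variational inequalities on polytopes, allowing oracle errors below a vanishing pathwise envelope. It therefore overlaps with our Proposition 1, which treats that regime with explicit constants. It leaves open the case of stochastic feedback without such an envelope. Our main theorem needs no envelope, and Corollary 2 and Proposition 3 give the sharp exponents in that case for gradient fields.

Our potential function is a maximum over subspaces with widely separated offsets. This device comes from the study of polyhedral Skorokhod maps and stop operators [12, 13]. We combine it with partial minimization of $F$ and a linear tilt.

## 2. STOCHASTIC FRANK-WOLFE ALGORITHM

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Let $\mathcal C$ be the convex hull of a finite set $\mathcal A$ of *atoms*, with diameter $\rho>0$. Starting from $\theta_1\in\mathcal C$, the stochastic FW (sFW) algorithm is

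$$a_t\in\arg\min_{a\in\mathcal C}\langle a,\nabla F(\theta_t)+\epsilon_t\rangle,\tag{3a}$$
$$\theta_{t+1}=\beta_t\theta_t+\gamma_ta_t,\qquad\beta_t:=1-\gamma_t.\tag{3b}$$

We allow $\gamma_t=1/t$, as in [1], and $\gamma_t=2/(t+1)$. Set $\lambda_t=1$ in the first case and $\lambda_t=t$ in the second, and let $\Lambda_t=\sum_{s\le t}\lambda_s$. Then $\gamma_t=\lambda_t/\Lambda_t$ and $\Lambda_t\theta_{t+1}=\sum_{s\le t}\lambda_sa_s$. Moreover $\beta_1=0$, and $\beta_t\ge1/3$ for $t\ge2$. We write $h_t:=F(\theta_{t+1})-F(\theta^\star)$.

A run of (3b) has *accuracies* $(\xi_t)$ if each $a_t$ is a convex combination of atoms $a$ satisfying

$$\langle\nabla F(\theta_{t+1}),a-v\rangle\le\rho\,\xi_t\quad\forall v\in\mathcal C.\tag{4}$$

Let $\mathcal K:=\{c(\theta-\theta^\star):c\ge0,\ \theta\in\mathcal C\}$ be the cone of feasible directions.

**Assumption 1** *$F$ is convex on $\mathbb R^n$ and $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ for all $x,y$. For some $\mu>0$,*
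$$\langle\nabla F(x+v)-\nabla F(x),v\rangle\ge\mu\|v\|^2\quad\forall x\in\mathbb R^n,\ v\in\mathcal K.$$

This assumption is in force throughout, and $\kappa:=L/\mu\ge1$. Since $\|\theta_{t+1}-\theta_t\|\le\rho\gamma_t$, the sFW algorithm has accuracies

$$\xi_t=\|\epsilon_t\|_*+L\rho\gamma_t.\tag{5}$$

If $\theta^\star$ is $k$-sparse and on the boundary of the $\ell_1$-ball, then $\|v\|_1\le2\sqrt k\|v\|_2$ on $\mathcal K$. For the LASSO, a restricted eigenvalue $\mu_2$ on $\mathcal K$ thus gives $\mu=\mu_2/(4k)$ in the $\ell_1$-norm.

The following structure takes the place of the distance from $\theta^\star$ to the boundary. We count $\mathcal C$ among its own faces.

**Definition 1** *A* ladder *with parameters $q\ge0$, $0<\delta\le\rho$ and $M\ge1$ consists of faces $\mathcal F_0\subset\dots\subset\mathcal F_q$, points $u_j$ and affine functions $m_j$. Here $\mathcal F_0$ is a vertex and $\mathcal F_q$ is the smallest face containing $\theta^\star$. With $E_j:=\mathrm{span}(\mathcal F_j-\mathcal F_j)$, we require:*

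1. *$\theta^\star\in\mathrm{conv}\{u_0,\dots,u_q\}$, and $u_j+z\in\mathcal F_j$ whenever $z\in E_j$ and $\|z\|\le\delta$;*
2. *$m_j=0$ on $\mathcal F_j$, $m_j\ge1$ on $\mathcal A\setminus\mathcal F_j$, and $\|\nabla m_j\|_*\le M/\rho$.*

In particular, $0\le m_j\le M$ on $\mathcal C$. Given a ladder, set

$$Q:=4M\rho\sqrt\kappa/\delta\ge4,\qquad K:=\tfrac43MQ^q.\tag{6}$$

**Fact 1** *(a) There is always a ladder with $q\le n$ and with $\delta,M$ depending only on $\mathcal A$ and the norm.*

*(b) On the $\ell_1$-ball with the $\ell_1$-norm, if $\|\theta^\star\|_0\le k$ with $k\ge1$, one can take $M=2$ and $K\le3(16k\sqrt\kappa)^k$.*

*(c) If also $\|\theta^\star\|_1=r$, one can take $M=2$ and $K\le22\sqrt\kappa\,r/\theta_{\min}$, where $\theta_{\min}$ is the smallest non-zero magnitude in $\theta^\star$.*

*Proof.* (a) For each face, fix a relative interior point, called its center. Also fix an affine function that vanishes on the face and is at least one on the other atoms. There are finitely many faces, so common values of $\delta$ and $M$ exist.

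Follow the ray from the center of the smallest face containing $\theta^\star$, through $\theta^\star$, until it meets a proper subface. Repeat from the point reached, until that point is itself a center. The visited faces, with a vertex added if necessary, form a ladder.

(b) A proper face with support $S$ and sign vector $\varsigma$ admits $m(\theta)=1-\langle\varsigma,\theta_S\rangle/r$, so $M=2$. Order the signed vertices on the support of $\theta^\star$ by decreasing magnitude of the entries. Let $\mathcal F_j$ be the convex hull of the first $j+1$ of them, with barycenter $u_j$. If $\|\theta^\star\|_1<r$, append $\mathcal C$ with center $0$, starting from any vertex if $\theta^\star=0$. Summation by parts writes $\theta^\star$ as a convex combination of the centers. Thus $q\le k$ and $\delta=r/k$ are valid.

(c) Use one vertex and the smallest face containing $\theta^\star$, with center $\theta^\star$. Then $q\le1$ and $\delta=2\theta_{\min}$ are valid. **Q.E.D.**

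Our main result is deterministic, so its thresholds may be chosen after seeing the errors.

**Theorem 1** *Consider any run with accuracies $(\xi_t)$. For all $t\ge1$ and all $\tau_1\ge\dots\ge\tau_t\ge0$,*

$$h_t\le\sum_{s=1}^t\frac{\lambda_s}{\Lambda_t}\Big(\frac{24K^2}{\mu}\,\tau_s^2+2\rho\,(\xi_s-\tau_s)_+\Big).\tag{7}$$

Taking $\tau_s=0$ recovers the slow rate of [1]. Taking $\tau_s\ge\xi_s$ makes the bound quadratic in the errors.

### 2.1. Convergence Analysis

Normalize so that $\theta^\star=0$ and $F(0)=0$. Since $0$ is in the relative interior of $\mathcal F_q$, we have $\mathcal C+E_q\subset\mathcal K$. Let

$$P:=\rho\sum_{j=0}^qQ^jm_j,\qquad\pi:=\nabla P,\qquad c_j:=\frac{(Q^j-1)^2}{2L}.$$

Then $P\ge0$ on $\mathcal C$, $\|\pi\|_*\le K$ and $c_j\le K^2/(2\mu)$. For $\tau\ge0$, define

$$G_\tau(x):=F(x)-\tau\langle\pi,x\rangle,\qquad V_\tau(x):=\max_{0\le j\le q}\Big\{\min_{y\in x+E_j}G_\tau(y)+c_j\tau^2\Big\}.\tag{8}$$

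The minima exist by strong convexity along $E_q$. The term $j=0$ equals $G_\tau(x)$.

The first lemma says that, as measured by $V_\tau$, stepping towards a $\tau$-accurate atom is as good as stepping towards $\theta^\star$.

**Lemma 1** *At every $x$, the function $V_\tau$ has a subgradient $g$ with the following property. If an atom $a$ satisfies $\langle\nabla F(x),a-v\rangle\le\rho\xi$ for all $v\in\mathcal C$, then $\langle g,a\rangle\le\rho(\xi-\tau)_+$.*

*Proof.* Let $j$ and $y$ attain the maximum and the minimum in (8), and put $g=\nabla G_\tau(y)$. Then $g\perp E_j$. For every $x'$ and $y'\in x'+E_j$, convexity gives $G_\tau(y')\ge G_\tau(y)+\langle g,x'-x\rangle$. Hence $g$ is a subgradient of $V_\tau$ at $x$.

Compare level $j$ with level $0$. The standard inequality for smooth convex functions [14, Theorem 2.1.5] and $\langle g,x-y\rangle=0$ give

$$\frac{\|\nabla F(x)-\nabla F(y)\|_*^2}{2L}\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle=G_\tau(x)-G_\tau(y)\le c_j\tau^2.$$

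Thus $\|\nabla F(x)-\nabla F(y)\|_*\le(Q^j-1)\tau$. Writing $\chi:=\rho(\xi-\tau)_+$, we obtain

$$\langle g,a-v\rangle\le\chi+\tau\big(\rho Q^j-P(a)+P(v)\big)\quad\forall v\in\mathcal C.\tag{9}$$

As $0\in\mathrm{conv}\{u_0,\dots,u_q\}$, it suffices to show $\langle g,a-u_l\rangle\le\chi$ for each $l$.

*Case $l\le j$.* If $a\in\mathcal F_j$, the inner product is zero. Otherwise $P(a)\ge\rho Q^j$. Since $u_l-u_0\in E_j$ and $P(u_0)=0$, inequality (9) with $v=u_0$ gives the claim.

*Case $l>j$.* Let $N:=\max\{\langle g,z\rangle:z\in E_l,\ \|z\|\le1\}$. Strong convexity along $E_l$ and the maximality of level $j$ give

$$\frac{N^2}{2\mu}\ge G_\tau(y)-\min_{y+E_l}G_\tau\ge(c_l-c_j)\tau^2\ge\frac{(Q^l-Q^j)^2\tau^2}{2L}.$$

Therefore $\delta N\ge\frac34\delta Q^l\tau/\sqrt\kappa=3M\rho Q^{l-1}\tau$. Choose $z\in E_l$ with $\|z\|\le\delta$ and $\langle g,z\rangle=-\delta N$. The point $v=u_l+z$ lies in $\mathcal F_l$, so $P(v)\le\rho M\sum_{i<l}Q^i\le\frac43M\rho Q^{l-1}$. By (9),

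$$\langle g,a-u_l\rangle=\langle g,a-v\rangle-\delta N\le\chi+\tau\rho Q^{l-1}\big(1+\tfrac43M-3M\big)\le\chi.$$

**Q.E.D.**

Apply Lemma 1 at $x=\theta_{t+1}$ and average over the atoms forming $a_t$. Since $\beta_t\theta_t=\theta_{t+1}-\gamma_ta_t$, the subgradient inequality gives

$$V_\tau(\theta_{t+1})\le V_\tau(\beta_t\theta_t)+\gamma_t\rho(\xi_t-\tau)_+.\tag{10}$$

The second lemma allows the threshold to decrease.

**Lemma 2** *Let $1/3\le\beta\le1$ and $0\le\beta\tau'\le\tau\le\tau'$. For $y\in\mathcal K$ and $x\in\mathcal C$,*

$$G_\tau(\beta y)\le\beta G_{\tau'}(y)+\beta(1-\beta)\|y\|\big(K\tau'-\tfrac\mu2\|y\|\big),\tag{11}$$
$$V_\tau(\beta x)\le\beta V_{\tau'}(x)+(1-\beta)\,2K^2\tau^2/\mu.\tag{12}$$

*Proof.* Strong convexity on the segment $[0,y]$ gives $F(\beta y)\le\beta F(y)-\frac\mu2\beta(1-\beta)\|y\|^2$. Together with $0\le\tau'-\tau\le(1-\beta)\tau'$, this proves (11).

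Maximizing over $\|y\|$ bounds the last term of (11) by $(1-\beta)\beta K^2\tau'^2/(2\mu)$, and $\beta\tau'^2\le3\tau^2$. Also,
$$c_j\tau^2\le\beta c_j\tau'^2+(1-\beta)K^2\tau^2/(2\mu).$$
For each $j$, apply these bounds to the minimizer $y$ of $G_{\tau'}$ on $x+E_j\subset\mathcal K$. Since $\beta y\in\beta x+E_j$, (12) follows. **Q.E.D.**

*Proof of Theorem 1.* Let $\bar\tau_s:=\Lambda_s^{-1}\sum_{s'\le s}\lambda_{s'}\tau_{s'}$. Then $\bar\tau_s\ge\tau_s$, and $\beta_s\bar\tau_{s-1}\le\bar\tau_s\le\bar\tau_{s-1}$ for $s\ge2$. Combine (10) with (12) for $s\ge2$, and with $V_\tau(0)\le c_q\tau^2$ for $s=1$. Multiplying by $\Lambda_s$ and summing yields

$$\Lambda_tV_{\bar\tau_t}(\theta_{t+1})\le\sum_{s\le t}\lambda_s\Big(\frac{2K^2}\mu\bar\tau_s^2+\rho(\xi_s-\tau_s)_+\Big).$$

On $\mathcal C$ we have $F(x)\ge\frac\mu2\|x\|^2$, so
$$V_\tau(x)\ge F(x)-K\tau\|x\|\ge\tfrac12F(x)-K^2\tau^2/\mu.$$
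Since $\Lambda_t\bar\tau_t^2\le\sum_{s\le t}\lambda_s\bar\tau_s^2$, it follows that

$$\Lambda_th_t\le\sum_{s\le t}\lambda_s\Big(\frac{6K^2}\mu\bar\tau_s^2+2\rho(\xi_s-\tau_s)_+\Big).$$

We finish with Hardy's inequality, $\sum_{s\le t}\lambda_s\bar\tau_s^2\le4\sum_{s\le t}\lambda_s\tau_s^2$. To verify it, sum the inequalities $\Lambda_s\bar\tau_s^2-\Lambda_{s-1}\bar\tau_{s-1}^2\le\lambda_s(2\tau_s\bar\tau_s-\bar\tau_s^2)$ and apply Cauchy-Schwarz. **Q.E.D.**

### 2.2. Convergence Rates

When $\tau_s^2$ is proportional to $1/\Lambda_s$, the sum in (7) produces a logarithm. On a fixed polytope it can be removed.

**Proposition 1** *Suppose that $\xi_t\le\tau_t$ for all $t$, where $\tau_t>0$ is non-increasing and $\Lambda_t\tau_t^2$ is non-decreasing. Then*
$$h_t\le50|\mathcal A|M\kappa^2K^2\tau_t^2/\mu.$$

*Proof.* Keep the normalization above. The function $\ell(x):=\langle\nabla F(0),x\rangle$ is non-negative on $\mathcal C$ and vanishes on $E_q$. Hence $U_\tau:=V_\tau-\ell$ is given by (8) with $\tilde G_\tau:=G_\tau-\ell$ in place of $G_\tau$. Inequality (11) also holds for $\tilde G$, and (10) gives $U_{\tau_t}(\theta_{t+1})\le U_{\tau_t}(\beta_t\theta_t)$.

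We show by induction that $U_{\tau_t}(\theta_{t+1})\le\alpha\tau_t^2$, where $\alpha:=5\kappa K^2/\mu$. The case $t=1$ follows from $c_q\le\alpha$. For $t\ge2$, write $(\beta,\tau',\tau)=(\beta_t,\tau_{t-1},\tau_t)$, so that $\beta\tau'^2\le\tau^2$ and $\beta\tau'\le\tau$. For each $j$, the induction hypothesis provides $y\in\theta_t+E_j$ with $\tilde G_{\tau'}(y)\le(\alpha-c_j)\tau'^2$.

- If $\|y\|\ge2K\tau'/\mu$, then (11) gives $\tilde G_\tau(\beta y)\le(\alpha-c_j)\tau^2$.
- Otherwise $\|\beta y\|\le2K\tau/\mu$, and smoothness gives $\tilde G_\tau(\beta y)\le4\kappa K^2\tau^2/\mu\le(\alpha-c_j)\tau^2$.

This completes the induction. Since $U_\tau(x)\ge\frac\mu2\|x\|^2-K\tau\|x\|$ on $\mathcal C$, we get $\|\theta_{t+1}\|\le D_0\tau_t$ with $D_0:=5\sqrt\kappa K/\mu$.

It remains to bound $\ell(\theta_{t+1})$. Take an atom $a$ with $\ell(a)>0$, last used at step $s\le t$. By (4) with $v=0$,
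$$\ell(a)\le\rho(1+LD_0)\tau_s\le\tfrac65\rho LD_0\tau_s.$$
As $a\notin\mathcal F_q$, its total weight in $\sum_{s'\le s}\lambda_{s'}a_{s'}$ is at most $\Lambda_sm_q(\theta_{s+1})\le\Lambda_sMD_0\tau_s/\rho$. Its contribution to $\Lambda_t\ell(\theta_{t+1})$ is therefore at most $\frac65MLD_0^2\Lambda_t\tau_t^2$. Sum over the atoms and use $h_t\le\ell(\theta_{t+1})+\frac12LD_0^2\tau_t^2$. **Q.E.D.**

**Corollary 1** *Whenever (2) holds, the sFW algorithm satisfies, for all $t\ge1$,*

$$h_t\le J\,\frac{K^2(\sigma+L\rho)^2}{\mu}\cdot\frac{\eta_t}t.\tag{13}$$

*Here $J=48$ if $\gamma_t=2/(t+1)$, and $J=\min\{24(1+\log t),\,50|\mathcal A|M\kappa^2\}$ if $\gamma_t=1/t$.*

*Proof.* Take $\tau_t=(\sigma+L\rho)\sqrt{\eta_t/t}\ge\xi_t$ in Theorem 1 and Proposition 1. **Q.E.D.**

Thus the fast rate of [1] holds for every position of $\theta^\star$. On the $\ell_1$-ball with $\gamma_t=2/(t+1)$, Fact 1 makes (13) free of any explicit dependence on $n$.

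The next result drops (2). It needs neither independence nor unbiasedness.

**Corollary 2** *If $\mathbb E\|\epsilon_t\|_*^p\le(\sigma/\sqrt t)^p$ for some $p\ge1$ and all $t$, then $\mathbb E\,h_t=\mathcal O(t^{-p/(p+1)})$.*

*Proof.* Take $\tau_s=v_s+L\rho\gamma_s$ with $v_s=s^{-p/(2p+2)}$. Then
$$\mathbb E(\xi_s-\tau_s)_+\le\mathbb E\|\epsilon_s\|_*^p/v_s^{p-1}\le\sigma^pv_s^2.$$
Take expectations in (7) and sum. **Q.E.D.**

These rates extend to $F(\theta)=\phi(A\theta)$, with $\phi$ smooth and strongly convex and $A$ arbitrary, even when $F$ violates Assumption 1. Indeed, $(A\theta_t)$ is a run for $\phi$ over the atoms $A\mathcal A$, and the left side of (4) is unchanged. This covers every LASSO instance, with constants depending on $A$.

## 3. DISTRIBUTED FW ALGORITHM

We now turn to the star network, with $\mathcal C$ the $\ell_1$-ball. At iteration $t$ of the DistFW algorithm [1], the hub draws $t$ agents uniformly and independently. Each draw reports every coordinate of its local gradient independently with probability $\nu$. The hub averages the reports, divides by $\nu$ and performs (3).

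**Corollary 3** *Suppose that $\|\nabla f_i\|_\infty\le B$ on $\mathcal C$ for all $i$, and let $\Delta\in(0,1)$. With probability at least $1-\Delta$, DistFW satisfies (13) for all $t$, with $\sigma=\sqrt2B/\nu$ and $\eta_t=\log(4nt^2/\Delta)$.*

*Proof.* Given the past, each estimated coordinate is an unbiased average of $t$ independent variables in $[-B/\nu,B/\nu]$. By Hoeffding's inequality, (2) fails at step $t$ with probability at most $2n\exp(-\eta_t)=\Delta/(2t^2)$. These probabilities sum to less than $\Delta$. Since $\eta_1\ge\log4$, the sequence $\eta_t/t$ is non-increasing, and Corollary 1 applies. **Q.E.D.**

For an active constraint, the guarantee improves from $\sqrt{\log(t)/t}$ to $\log(t)/t$ with the same messages.

## 4. DECENTRALIZED FW ALGORITHM

In the DeFW algorithm, the agents gossip through a non-negative doubly stochastic matrix $W$ with second singular value $\varrho<1$. Agent $i$ obtains a mixed iterate $\tilde\theta^i_t$ and a gradient estimate $g^i_t$. It computes its own minimizer $a^i_t$ and sets $\theta^i_{t+1}=\beta_t\tilde\theta^i_t+\gamma_ta^i_t$.

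Gossip preserves the network average $\bar\theta_t$. Even if the agents select different vertices, $(\bar\theta_t)$ is therefore a run with accuracies

$$\xi_t=\max_i\|g^i_t-\nabla F(\bar\theta_t)\|_*+L\rho\gamma_t.\tag{14}$$

The basic version in [1] uses $\gamma_t=1/t$ and $\Theta(\log t)$ gossip rounds. The version in [5] uses $\gamma_t=2/(t+1)$, one round for $\tilde\theta_t^i$, and gradient tracking:

$$g^i_t=\textstyle\sum_{i'}W_{ii'}\big(g^{i'}_{t-1}+\nabla f_{i'}(\tilde\theta^{i'}_t)-\nabla f_{i'}(\tilde\theta^{i'}_{t-1})\big),$$

where the terms with time index $0$ are omitted.

**Corollary 4** *Let each $\nabla f_i$ be Lipschitz. Wherever $\theta^\star$ lies, $F(\bar\theta_t)-F(\theta^\star)$ is $\mathcal O(1/t)$ for the version in [1] and $\mathcal O(1/t^2)$ for the version in [5].*

*Proof.* For the first version, [1, Corollary 1] states that $\|g_t^i-\nabla F(\bar\theta_t)\|_\infty=\mathcal O(1/\sqrt t)$. Apply Proposition 1 with $\tau_t=c/\sqrt t$ and $c$ large enough.

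For the second, let $X_t$ and $Y_t$ be the Euclidean distances of the stacked vectors $(\theta^i_t)_i$ and $(g^i_t)_i$ from consensus. Then $X_{t+1}\le\varrho X_t+\mathcal O(\gamma_t)$, so $X_t=\mathcal O(1/t)$. Hence $\tilde\theta^i_t-\bar\theta_t$ and $\tilde\theta^i_t-\tilde\theta^i_{t-1}$ are both $\mathcal O(1/t)$. This gives $Y_t\le\varrho Y_{t-1}+\mathcal O(1/t)$, so $Y_t=\mathcal O(1/t)$.

By telescoping, the average of the $g^i_t$ equals that of the $\nabla f_i(\tilde\theta^i_t)$. Therefore (14) is $\mathcal O(1/t)$, and Proposition 1 applies with $\tau_t=c/(t+1)$. **Q.E.D.**

## 5. LOWER BOUNDS

This section gives four examples that show the limits of any analysis of sFW. The first shows that (7) has the right form for each individual error profile. Define

$$H_t(b):=\min_{\tau_1\ge\dots\ge\tau_t\ge0}\ \sum_{s=1}^t\frac{\lambda_s}{\Lambda_t}\big(\tau_s^2+(b_s-\tau_s)_+\big).$$

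Index the coordinates by $0,\dots,n-1$, with basis vectors $e_j$. On the unit $\ell_1$-ball, take $F(\theta)=\frac12\|\theta-w\|_2^2$, where $w_0=4$ and $w_j=3-2^{-j}$ for $j\ge1$. Then $\theta^\star=e_0$. In the $\ell_1$-norm we may take $L=1$, $\mu=1/4$ and $K=8/3$. Start from $\theta_1=e_0$.

**Proposition 2** *Let $n\ge2+\log_2t$, and let $b_s\in[\gamma_s,1]$ be arbitrary. For either step size, the supremum of $h_t$ over all errors with $\|\epsilon_s\|_\infty\le b_s$ lies between $H_t(b)/290$ and $6144\,H_t(b)$.*

*Proof.* The upper bound follows from Theorem 1 with thresholds $3\tau_s$, because $\xi_s\le3b_s$.

For the lower bound, let $y_s=1-[\theta_s]_0$, and call step $s$ *active* if $y_s\le b_s/2$. At an inactive step, set $\epsilon_s=0$, which gives $a_s=e_0$. At an active step, choose $j\ge1$ with $b_s/2\le2^{-j}<b_s$ and set $\epsilon_s=b_s(\mathbf 1-2e_j)$. All estimated gradient entries are then negative, and only entry $j$ is below $-3+b_s/2$. Hence $a_s=e_j$.

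Put $S:=\sum_{s\le t\text{ active}}\lambda_sb_s$. Convexity gives
$$h_t\ge\textstyle\sum_{j\ge1}2^{-j}[\theta_{t+1}]_j\ge S/(2\Lambda_t).$$
Let $\tau_s$ be the largest $b_{s'}$ over inactive $s'\in[s,t]$, or zero if there is none. This sequence is non-increasing, and $\sum_s\lambda_s(b_s-\tau_s)_+\le S$.

For $0<x<\tau_1$, let $s=s(x)$ be the last index with $\tau_s>x$. This step is inactive and has $b_s>x$, so $s\ge2$ and $y_s>x/2$. The earlier active steps have total weight $\Lambda_{s-1}y_s>\Lambda_{s-1}x/2$.

Among them, consider the steps $s'$ after which the accumulated active weight exceeds $\Lambda_{s-1}x/4$. Their total weight is at least $\Lambda_{s-1}x/4\ge\Lambda_sx/12$. Each satisfies $x/4<y_{s'+1}\le y_{s'}+\gamma_{s'}\le\frac32b_{s'}$. Consequently,

$$\sum_s\lambda_s\tau_s^2=\int_0^{\tau_1}2x\Lambda_{s(x)}\,dx\le24\int_0^\infty\sum_{s'\text{ active}}\lambda_{s'}\mathbf 1\{6b_{s'}>x\}\,dx=144S.$$

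Thus $\Lambda_tH_t(b)\le145S\le290\Lambda_th_t$. **Q.E.D.**

For $\gamma_s=1/s$ and $b_s=1/\sqrt s$, we have $H_t(b)\ge\log(t)/(4t)$. So for this step size, $J$ in (13) cannot be bounded independently of both $n$ and $t$.

The second example uses independent errors.

**Proposition 3** *Let $\mathcal C=[-1,1]$, $F(\theta)=\frac12(\theta-1)^2$ and $\gamma_t=1/t$. Let $v_t$ be eventually non-increasing with $tv_t\to\infty$. If the errors are independent and $\mathbb P(\epsilon_t\ge v_t)\ge v_t/2$ for large $t$, then $\mathbb P(h_t\ge v_t^2/32)\to1$.*

*Proof.* Let $y_s=1-\theta_s$, and note that $(s-1)y_s$ is non-decreasing. Let $N_t$ count the $s\in(t/2,t]$ with $\epsilon_s\ge v_s$. Either $y_s\ge v_s$ for some $s$ in this range, or all the counted steps select $a_s=-1$. For large $t$, this gives
$$ty_{t+1}\ge\min\{(t-1)v_t/2,\ 2N_t\}.$$
Now $\mathbb EN_t\ge tv_t/4$ and $\mathrm{Var}\,N_t\le\mathbb EN_t$. By Chebyshev's inequality, $N_t\ge tv_t/8$ with probability tending to one. On that event, $y_{t+1}\ge v_t/4$. **Q.E.D.**

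Take $v_t=t^{-p/(2p+2)}$, and let $\epsilon_t=\pm v_t$ with probability $v_t/2$ each and $\epsilon_t=0$ otherwise. Then $\mathbb E|\epsilon_t|^p=t^{-p/2}$, so Corollary 2 is sharp even for independent unbiased errors. For $\epsilon_t\sim\mathcal N(0,1/t)$, the choice $v_t=\sqrt{\log(t)/(2t)}$ shows that the rate $\log(t)/t$ cannot be improved either.

The third example shows that a constant which is uniform over $\theta^\star$ must grow exponentially with the sparsity, as it does in Fact 1(b).

**Proposition 4** *For each $k\ge1$, there is a quadratic $F$ on the unit $\ell_1$-ball of $\mathbb R^{k+1}$, with $L\le5$ and $\mu\ge1/(1025k)$, such that some errors with $\|\epsilon_t\|_\infty\le1/\sqrt t$ give, for $\gamma_t=1/t$,*
$$\limsup_{t\to\infty}\,th_t\ge(9/4)^{k-1}/72.$$

*Proof.* Let $d_1,d_2,\dots$ be orthonormal, put $d_0=d_{-1}=0$, and identify $\mathbb R^k$ with the span of $d_1,\dots,d_k$. Set $r_0=0$ and $r_j=d_j-\frac32d_{j-1}+\frac9{16}d_{j-2}$, so that $\|r_j\|_2<2$. Let $\mathcal S_k=\mathrm{conv}\{r_0,\dots,r_k\}$.

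Given $\omega$, call a finite polygonal path in $\mathbb R^k$ *admissible* if:

- $\langle r_j,\cdot\rangle>-1$ along the path for all $j\le k$;
- each segment has direction $r_j-\omega$ for some $j\le k$ with $\langle r_j,\cdot\rangle<1$ on that closed segment.

Admissibility survives shrinking the path towards $0$, and small changes of $\omega$ or of the starting point. Suppose that the direction of a segment is a non-negative combination of directions allowed along it. Then a fine admissible zigzag joins its endpoints.

*Step 1.* We claim that for some $\omega\in\mathrm{int}\,\mathcal S_k$ there is an admissible loop $\Gamma$ through $0$ with
$$b:=-\min_\Gamma\langle r_{k+1},\cdot\rangle>(3/2)^{k-1}.$$
For $k=1$, take $\omega=d_1/2$ and go to $0.9d_1$ and back.

For the induction step, work in $\mathbb R^{k+1}$ and write $d=d_{k+1}$. For $y\in[0,b]$, the loop $yd+(y/b)\Gamma$ is admissible, and the minimum of $\langle r_{k+1},\cdot\rangle$ on it is zero. At a minimizing point, insert the short segment $\nu(r_{k+1}-\omega)$ and finish the translated loop. Then cancel the $\mathcal O(\nu)$ displacement in $\mathbb R^k$ by a zigzag. This is possible because $r_0-\omega,\dots,r_k-\omega$ positively span $\mathbb R^k$.

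All the inequalities have slack bounded below uniformly in $y$. For small $\nu$ independent of $y$, we thus get an admissible path from $yd$ to $(y+\nu)d$. Finitely many repetitions lead from $0$ to $bd$.

Now replace $\omega$ by $\omega'=(1-\nu')\omega+\nu'r_{k+1}\in\mathrm{int}\,\mathcal S_{k+1}$. For small $\nu'$, the path stays admissible and ends at a point $\zeta$ near $bd$, so $\langle r_{k+2},\zeta\rangle<-(3/2)^k$. The ray from $\omega'$ in direction $-\zeta$ meets $\mathbb R^k$ near $\omega$, hence inside $\mathcal S_k$. So $-\zeta$ is a non-negative combination of the $r_j-\omega'$ with $j\le k$. These directions are allowed along $[\zeta,0]$, and a zigzag closes the loop.

*Step 2.* Put $R\theta=\sum_{j=0}^k[\theta]_jr_j$ and
$$F(\theta)=\tfrac12\|R\theta-\omega\|_2^2+\tfrac12(\langle\mathbf 1,\theta\rangle-9)^2.$$
The Hessian entries are below $5$ in magnitude, which bounds $L$. The matrix $(r_1,\dots,r_k)$ equals $(I-\frac34\Sigma)^2$ for a shift matrix $\Sigma$, so its singular values are at least $1/16$. Thus $\|v\|_1\le|\langle\mathbf 1,v\rangle|+32\sqrt k\|Rv\|_2$, which gives the bound on $\mu$.

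Start in the probability simplex. There the gradient entries $\langle r_j,R\theta-\omega\rangle-8$ are negative. With $Z_t:=t(R\theta_{t+1}-\omega)$, we have $h_t=\|Z_t\|_2^2/(2t^2)$, and selecting $e_j$ adds $r_j-\omega$ to $Z_t$. The error $-e_j/\sqrt{t+1}$ forces this selection at step $t+1$ whenever

$$\langle r_j,Z_t\rangle-\min_{l\le k}\langle r_l,Z_t\rangle<t/\sqrt{t+1}.\tag{15}$$

Let $c>0$ be the distance from $\omega$ to $\partial\mathcal S_k$. With zero errors,
$$\|Z_{t+1}\|_2^2\le\|Z_t\|_2^2-2c\|Z_t\|_2+16.$$
By waiting, we therefore reach $\|Z_{t_0}\|_2\le9/c$ at an arbitrarily late time $t_0$.

From there, follow $(\sqrt{t_0}/3)\Gamma$, rounding the number of steps on each segment. The deviation from this path is bounded independently of $t_0$. For large $t_0$, the left side of (15) thus stays below $\frac23\sqrt{t_0}$, and all the selections can be forced. Within $\mathcal O(\sqrt{t_0})$ steps we reach $\|Z_t\|_2\ge(3/2)^{k-1}\sqrt{t_0}/6$. Repeating this with $t_0\to\infty$ proves the result. **Q.E.D.**

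The last example shows that on general convex sets the exponent $1/2$ of [1] cannot be improved.

**Proposition 5** *For $m\ge2$, let $\mathcal C=\{(x,y):|x|^m\le y\le1\}$ and $F(x,y)=\frac12x^2+\frac12(y+1)^2$. With $\gamma_t=1/t$, some errors with $\|\epsilon_t\|_2\le(2m+2)/\sqrt t$ give $h_t\ge t^{-1/2-1/(2m-2)}$ for all $t$.*

*Proof.* Here $\theta^\star=0$. Write $\theta_t=(x_t,y_t)$ and $z_t=t^{-1/(2m-2)}$. The gradient estimate $(1+y_t)\big((-1)^{t+1}m/\sqrt t,\ 1\big)$ selects $a_t=((-1)^tz_t,\ z_t^m)$. The signs alternate and $z_t$ decreases, so $|x_t|\le2/t$. The error is therefore at most $2m/\sqrt t+2/t$. Finally, $h_t\ge y_{t+1}\ge z_t^m$. **Q.E.D.**

## 6. CONCLUSIONS

We have determined, up to constants, how the worst-case gap of sFW on polytopes depends on its gradient errors. The fast rate of [1] holds without an interior optimum, so DistFW and DeFW attain it when the sparsity constraint is active. The same analysis gives the exact exponents under moment conditions.

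Two questions remain. For condition numbers polynomial in the sparsity $k$, the best constant that is uniform over $\theta^\star$ is only located between $2^{\Omega(k)}$ and $2^{\mathcal O(k\log k)}$. Also, our proof uses the objective function, and we have not extended (7) to monotone operators that are not gradients.

## 7. REFERENCES

[1] J. Lafond, H.-T. Wai, and E. Moulines, "D-FW: Communication efficient distributed algorithms for high-dimensional sparse optimization," in *ICASSP*, 2016.

[2] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[3] R. M. Freund and P. Grigas, "New analysis and results for the Frank-Wolfe method," *Math. Program.*, 2016.

[4] J. Lafond, H.-T. Wai, and E. Moulines, "On the online Frank-Wolfe algorithms for convex and non-convex optimizations," arXiv:1510.01171.

[5] H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines, "Decentralized Frank-Wolfe algorithm for convex and nonconvex problems," *IEEE Trans. Autom. Control*, 2017.

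[6] F. Bach, "On the effectiveness of Richardson extrapolation in data science," *SIAM J. Math. Data Sci.*, 2021.

[7] E. Wirth, T. Kerdreux, and S. Pokutta, "Acceleration of Frank-Wolfe algorithms with open-loop step-sizes," in *AISTATS*, 2023.

[8] E. Wirth, J. Peña, and S. Pokutta, "Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes," arXiv:2310.04096.

[9] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, 1970.

[10] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics," arXiv:2609.18342, 2026.

[11] T. Harks, "Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes," arXiv:2610.17127, 2026.

[12] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, 1991.

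[13] W. Desch and J. Turi, "The stop operator related to a convex polyhedron," *J. Differential Equations*, 1999.

[14] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.
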